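# Horizon-Free Off-Policy Evaluation from the Policy-Dependence of Partial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov model fitted to partially observed data changes with the policy that collected the data. Importance weights correct for this, at a cost that grows with the horizon. We show that the dependence on the policy can instead be learned, at a cost that does not involve the horizon.

Suppose that each communicating class of hidden states has at most $S$ elements, and that an episode visits a bounded number of classes. We prove that the return is holomorphic in the policy's logits on a complex tube of width $\pi/S$, and we give a near converse. When $n$ episodes are logged under a range of behavior policies, the minimax error over all horizons is $n^{-\omega/2+o(1)}$, where $\omega$ is the pluriharmonic measure of that range as seen from the evaluation policy. An estimator without importance weights attains this exponent, and full trajectories cannot improve it. No mixing or observability condition is needed. With a bounded total number of states, any open range of behavior policies gives the rate $n^{-1/2}$. With a single behavior policy, the minimax error does not vanish even for three states.

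**Keywords:** Partial Observability, Lucas Critique, Off-Policy Evaluation, Minimax Rates

## 1. Introduction

Models learned from offline data let us assess a policy before deploying it, but the data rarely record the whole state of the system. Chaudhari, Thomas and da Silva (2023) call a Markov model fitted to such observations a *partial model*. They show that it evaluates the data-collecting policy correctly and can be badly wrong about other policies, an instance of the critique of Lucas (1976). They restore consistency with importance weights. These are products over the episode, so their variance can be exponential in its length. Their work leaves open whether partial models can support reliable evaluation when episodes are long.

Other guarantees also deteriorate with the time scale. The minimax exponent of Hu and Wager (2023) tends to zero as the mixing time grows. Under coverage and revealing conditions, the sample size is polynomial in the horizon (Uehara et al., 2023; Zhang and Jiang, 2025), although history-dependent logging can make it exponential (Jajoo, 2026; Luo et al., 2026). For a hidden context that is fixed during an episode, the bounds of Kwon et al. (2024) are exponential in the number of contexts. Taylor expansions in the policy are guaranteed to converge only within a radius of about one over the horizon (Tang et al., 2020; Farias et al., 2023).

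In this paper, we consider data whose behavior policy varies between episodes, as happens when a deployed system is retrained or its parameters are perturbed. We determine the form that policy-dependence can take (Theorem 4) and use it to extrapolate from logged policies to new ones (Theorem 5). Our main result is the exact minimax exponent, uniformly over horizons, for a general range of behavior policies (Theorem 6). To our knowledge, these are the first horizon-free rates for offline evaluation under partial observability that need neither mixing nor observability.

Several ingredients are known. Returns are rational functions of a memoryless policy (Müller and Montúfar, 2022), and Markov chains are stable under real entrywise relative perturbations (O'Cinneide, 1993). Confining phases to a half-plane is a familiar way to exclude complex zeros (Barvinok, 2016). Harmonic measure governs noisy analytic continuation (Trefethen, 2020), and moduli of continuity govern linear estimation (Donoho, 1994). Regressing returns on policy parameters is also established practice (Harb et al., 2020). Our contribution is to identify the function class that hidden dynamics generate, and to realize its members in environments whose trajectories reveal nothing beyond their returns.

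## 2. Problem Setup

**Environment:** We use an episodic POMDP $M=(\mathcal S,\mathcal O,\mathcal A,p,\Omega,R,d_0)$ with finite sets, $|\mathcal A|\ge2$, a many-to-one observation map $\Omega$, and an additional terminal state. Draw an edge $s\to s'$ if $p(s,a,s')>0$ for some $a$. The strongly connected components of the nonterminal states are the *communicating classes*. Write $G$ for the total reward of an episode.

**Assumption 1** *The terminal state is reachable from every state. Each communicating class has at most $S$ states, and each path visits at most $L$ classes. Rewards are nonnegative, and $\mathbb E[G^2]\le1$ under every memoryless policy with full support.*

Let $\mathcal M(S,L)$ be the set of these POMDPs, for fixed $\mathcal O$ and $\mathcal A$. Episode length, mixing time and the total number of states are unrestricted. For example, a population with any number of unmeasured patient types, each with its own $S$-state dynamics, satisfies the class condition with $L=S$. The reward condition covers total rewards in $[0,1]$. It also covers discounting, viewed as random termination, with rewards in $[0,(1-\gamma)/2]$.

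**Policies:** We write $\pi_\theta(o,a)\propto e^{\theta(o,a)}$ and set one logit per observation to zero. Thus $\theta\in\mathbb R^d$, with $d=|\mathcal O|(|\mathcal A|-1)$. A *pair* $j$ consists of an observation $o_j$ and two distinct actions $a_j,a_j'$, listed in either order. There are $D=|\mathcal O|\binom{|\mathcal A|}2$ pairs. Put

$$\ell_j(\theta)=\theta(o_j,a_j)-\theta(o_j,a'_j),\qquad \|\theta\|=\max_j|\ell_j(\theta)|.$$

The distance between two policies is then their largest difference in log-odds.

**Partial models:** A *flow* is a function

$$F(\theta)=\mathbb E_\theta[X],\qquad X=\sum_t f(s_t,a_t,s_{t+1}),\quad f\ge0.$$

The transition probabilities and rewards of the partial model of $\pi_\theta$ are ratios of flows. The return $J(\theta)=\mathbb E_\theta[G]$ is also a flow. It equals the value of $\pi_\theta$ in its own partial model (Chaudhari et al., 2023, Lemma 2).

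**Data:** Independently for $i=1,\dots,n$, a parameter $\theta_i$ is drawn from a law $\mu$ with compact support $\mathcal B$. It is recorded with one trajectory of observations, actions and rewards under $\pi_{\theta_i}$. For an evaluation policy $\theta_e$, define

$$\mathrm{Err}_n=\inf_{\hat J}\ \sup_{M\in\mathcal M(S,L)}\mathbb E\,|\hat J-J(\theta_e)|,$$

where $\hat J$ may use all of the data.

**Assumption 2** *For each $\epsilon>0$ there is $C_\epsilon$ such that $\max_{\mathcal B}|q|\le C_\epsilon e^{\epsilon\deg q}\|q\|_{L^2(\mu)}$ for all polynomials $q$.*

This is the Bernstein–Markov property (Bloom et al., 2015). It holds if $\mu$ has a density bounded below on a compact convex set of any dimension, and for finite mixtures of such laws.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. The *tube of width $\tau$* is

$$\mathbb T_\tau=\{\theta\in\mathbb C^d:\|\operatorname{Im}\theta\|<\tau\}.$$

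Positive constants $C,c$ may depend on $S,L,\mathcal O,\mathcal A,\mu,\theta_e$ and on fixed tuning parameters. They never depend on $n$ or $M$.

## 3. Challenges Arising from Policy-Dependence

**One Behavior Policy Is Not Enough:** An outcome may be decided at one unobserved moment of a very long episode. Data from a single policy then say almost nothing about which action was responsible.

**Proposition 3** *Consider the POMDPs in $\mathcal M(1,2)$ with three nonterminal states, and any $n$.*

*(a) If $\mathcal B=\{\theta_b\}$, every estimator has worst-case expected error at least $\frac12\tanh(\|\theta_e-\theta_b\|/2)$.*

*(b) If the evaluation policy gives some action probability zero, the worst-case expected error is at least $\frac12$ for every compact $\mathcal B$.*

A horizon-free guarantee in our setting therefore needs both variation in the behavior policy and an evaluation policy with full support.

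**The Shape of Policy-Dependence:** Variation helps only if the partial models of different policies constrain one another. The next result identifies the constraint.

**Theorem 4** *(a) For $M\in\mathcal M(S,L)$, every flow extends holomorphically to $\mathbb T_{\pi/S}$. For real $\theta,\theta',\eta$ with $\|\eta\|<\pi/S$,*

$$|F(\theta+i\eta)|\le\frac{F(\theta)}{\cos^L(S\|\eta\|/2)},\qquad F(\theta)\le e^{SL\|\theta-\theta'\|}F(\theta').\tag{1}$$

*(b) Conversely, let $L\ge2D$ and $\tau>\pi/S$. There is $c>0$ with the following property. If $h$ is holomorphic on $\mathbb T_\tau$ and $|h(\theta)|\le e^{-|\operatorname{Re}\theta|^2/2}$, then $(1+c\operatorname{Re}h)/2$ is a locally uniform limit on $\mathbb R^d$ of returns of POMDPs in $\mathcal M(S,L)$.*

Up to scaling, approximation and boundary behavior, holomorphy on the tube is thus the only restriction on returns. The width of the tube does not involve the horizon.

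## 4. Our Approach: Policy-Weighted Partial Models

We give each episode one signed weight, determined by the logged policies and not by the actions taken. Fix $0<\tau<\pi/S$, let $\phi(\theta)=\exp(-\sum_{l=1}^d\theta_l^2)$, and define

$$k(\theta,\theta')=\frac1{\phi(\theta)\phi(\theta')}\int_{\mathbb R^d}\cos\langle\xi,\theta-\theta'\rangle\,e^{-2\tau\|\xi\|_*}\,d\xi .$$

With two actions, the integral is a product of Cauchy kernels. Let $\mathbf K$ be the matrix with entries $k(\theta_i,\theta_{i'})$, and let $\mathbf k_e$ be the vector with entries $k(\theta_i,\theta_e)$. For a flow whose statistic $X$ is observed, set

$$w=(\mathbf K+I)^{-1}\mathbf k_e,\qquad \hat F=\sum_{i=1}^n w_iX_i.\tag{2}$$

Ratios of these estimates give the partial model of $\pi_{\theta_e}$. This is the estimator of Chaudhari et al. with $w_i$ in place of their importance weights. It can be computed from shuffled transitions, provided each is tagged with its behavior policy.

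Its accuracy is governed by

$$\omega=\inf\{-u(\theta_e):\ u\text{ plurisubharmonic on }\mathbb T_{\pi/S},\ u\le0,\ u\le-1\text{ on }\mathcal B\}.\tag{3}$$

We call $\omega\in[0,1]$ the pluriharmonic measure of $\mathcal B$ at $\theta_e$. It is the negative of the relative extremal function (Klimek, 1991). For $d=1$, it is the probability that planar Brownian motion from $\theta_e$ hits $\mathcal B$ before leaving the strip.

**Theorem 5** *Under Assumptions 1 and 2, for every $\epsilon>0$ and every $\tau$ sufficiently close to $\pi/S$,*

$$\mathbb E\big(\hat F-F(\theta_e)\big)^2\le C\Big(F(\theta_e)^2+\max_{\theta\in\mathcal B}\operatorname{Var}_\theta X\Big)n^{-\omega+\epsilon}.$$

*In particular, $\mathbb E(\hat J-J(\theta_e))^2\le Cn^{-\omega+\epsilon}$ uniformly over $\mathcal M(S,L)$.*

**Theorem 6** *If $L\ge2D$ and Assumption 2 holds, then*

$$\mathrm{Err}_n=n^{-\omega/2+o(1)}.$$

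The lower bound covers estimators that use full trajectories, importance weights or latent-state models. Its hard instances have episode lengths that grow with $n$, so faster rates remain possible at a fixed horizon.

## 5. The Rate in Specific Settings

**Perturbed Policies:** For a ball of behavior policies, the exponent is explicit.

**Corollary 7** *Let $\mathcal B=\{\theta:\|\theta-\theta_b\|\le\beta\}$ and $\delta=\|\theta_e-\theta_b\|>\beta>0$. Put $b=\tanh(S\beta/4)$ and $r=\tanh(S\delta/4)$. Then*

$$\omega=\frac{I(r)}{I(b)},\qquad I(z)=\int_z^1\frac{dx}{\sqrt{(x^2-b^2)(1-b^2x^2)}}.$$

Hence $\omega>0$ for every $\theta_e$ whenever $\mathcal B$ has interior. As $\beta\to0$, we have $\omega\sim\log\coth(S\delta/4)/\log(1/\beta)$. The exponent decays only logarithmically as the perturbation shrinks.

**Finitely Many Policies:** A finite set of behavior policies leaves an irreducible error. For policies on a line through $\theta_e$, we determine it up to a polynomial factor.

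**Theorem 8** *Let $L\ge2$ and $\mathcal B=\{\theta_e+t_kv:1\le k\le K\}$, where $\|v\|=1$ and the $t_k$ are distinct and nonzero. Put $\Pi=\prod_k\tanh(S|t_k|/4)$. For every $n$,*

$$\frac{\Pi}{16}\le\mathrm{Err}_n\le e(K+1)^L\,\Pi+\frac C{\sqrt n}.$$

**Few Hidden States:** Bounding the total number of states gives the parametric rate for all policies at once.

**Theorem 9** *Suppose Assumption 1 holds and $M$ has at most $S$ nonterminal states in total. Suppose no nonzero polynomial of degree at most $2S$ in the $d$ exponentiated logits vanishes on $\mathcal B$. Then an estimator computed by one linear program satisfies*

$$\mathbb E\sup_{\theta\in\mathbb R^d}e^{-4S\|\theta\|}\,|\hat J(\theta)-J(\theta)|\le\frac C{\sqrt n}.$$

The condition on $\mathcal B$ holds for any ball, however small, and for $\binom{2S+d}{d}$ policies in general position.

**Fixed Deadlines:** Encoding a deadline in the state would make $L$ grow with the horizon. A horizon-free rate nevertheless survives, with an exponent that we do not claim is sharp.

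**Proposition 10** *Replace Assumption 1 by the following conditions. At most $S$ states are reachable from each initial state, and episodes stop after $T$ steps. The return is $G=\sum_{t<T}c_tR_t$, with $R_t\in[0,1]$, $c_t\ge0$ and $\sum_tc_t\le1$. Then there is $S'$, depending only on $S$, such that the bound on the return in Theorem 5 holds uniformly in $T$, with $S'$ replacing $S$ in the estimator and in (3).*

All proofs are in the Appendix.

## 6. Conclusion

Policy-dependence has a rigid analytic form that does not involve the horizon. Varying the behavior policy makes that form learnable, and one quantity, $\omega$, gives the best achievable exponent. The results concern stationary memoryless policies with full support and recorded parameters. The constants may be very large in $S$, $L$ and $d$, and $\omega$ is small when the evaluation policy is much farther than $1/S$ from a ball of logged policies. The sharp exponents for fixed deadlines and for history-dependent policies remain open.

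## References

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

T. Bloom, N. Levenberg, F. Piazzon, and F. Wielonsky. Bernstein–Markov: a survey. *Dolomites Res. Notes Approx.*, 8, 2015.

S. Chaudhari, P. S. Thomas, and B. C. da Silva. Learning models and evaluating policies with offline off-policy data under partial observability. 2023.

P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.*, 356, 2002.

J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.*, 1, 1992.

N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 10, 1946.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 1994.

V. Farias et al. Correcting for interference in experiments: a case study at Douyin. arXiv:2305.02542, 2023.

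J. Harb, T. Schaul, D. Precup, and P.-L. Bacon. Policy evaluation networks. arXiv:2002.11833, 2020.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 51, 2023.

P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

R. Lucas. Econometric policy evaluation: a critique. *Carnegie-Rochester Conf. Ser. Public Policy*, 1, 1976.

Y. Luo et al. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*, 2022.

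C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65, 1993.

T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 195, 1987.

M. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31, 1991.

Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 60, 2020.

M. Uehara et al. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.

Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.

## Appendix A. Proof of Theorem 4(a)

Let $\mathcal C$ be a set of at most $S$ nonterminal states, and let $q(s,a)\ge0$. Let $V_s(\theta)$ be the expected sum of $q$ from $s\in\mathcal C$ until the process leaves $\mathcal C$. Clearing the softmax denominator in each Bellman equation gives

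$$\sum_ae^{\theta(\Omega(s),a)}\Big(V_s-\sum_{s'\in\mathcal C}p(s,a,s')V_{s'}-q(s,a)\Big)=0 .$$

For $\sigma:\mathcal C\to\mathcal A$, let $p_\sigma$ and $q_\sigma$ be the matrix and vector on $\mathcal C$ obtained by using action $\sigma(s)$ in row $s$. Put $\theta_\sigma=\sum_{s\in\mathcal C}\theta(\Omega(s),\sigma(s))$. Cramer's rule and linearity of determinants in each row give

$$V_s=\frac{P_s}{Q},\qquad P_s=\sum_\sigma e^{\theta_\sigma}[\operatorname{adj}(I-p_\sigma)q_\sigma]_s,\qquad Q=\sum_\sigma e^{\theta_\sigma}\det(I-p_\sigma).\tag{4}$$

All coefficients are nonnegative. Indeed, for $0\le x<1$ the matrix $I-xp_\sigma$ has positive determinant and nonnegative inverse, and we may let $x\to1$. Moreover $Q>0$ at real $\theta$, since the process leaves $\mathcal C$ almost surely.

For real $\eta$, the numbers $\eta_\sigma$ lie in an interval of length at most $S\|\eta\|$. If $S\|\eta\|<\pi$, rotating by the midpoint of this interval and taking real parts gives

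$$|Q(\theta+i\eta)|\ge Q(\theta)\cos(S\|\eta\|/2).$$

Also $|P_s(\theta+i\eta)|\le P_s(\theta)$. For any real $\eta$, the same interval bound gives $V_s(\theta+\eta)\le e^{S\|\eta\|}V_s(\theta)$. Thus $V_s$ is holomorphic on $\mathbb T_{\pi/S}$ and satisfies (1) with $L=1$.

Now decompose a flow according to the states at which successive classes are entered. It is a finite nonnegative combination of products of at most $L$ factors. Each factor is either the probability of leaving a class for a given state or the expected sum of $f$ within a class. Both have the form $V_s$, so (1) follows. ∎

## Appendix B. Proof of Theorem 5

We use a standard Fourier estimate. Suppose $h$ is holomorphic near the closure of $\mathbb T_{\tau_0}$, and $|h(\theta)|\le Be^{-|\operatorname{Re}\theta|^2/4}$ on that closure. Then, for real $\theta$,

$$h(\theta)=\int\hat h(\xi)e^{i\langle\xi,\theta\rangle}d\xi,\qquad|\hat h(\xi)|\le CBe^{-\tau_0\|\xi\|_*}.\tag{5}$$

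To see this, shift the integral defining $\hat h(\xi)$ by $-i\eta$, where $\|\eta\|=\tau_0$ and $\langle\xi,\eta\rangle=\tau_0\|\xi\|_*$.

**Reduction to an extrapolation bound:** The reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the real functions $g$ with

$$\|g\|_{\mathcal H}^2=\int|\widehat{\phi g}(\xi)|^2e^{2\tau\|\xi\|_*}d\xi<\infty.$$

By Cauchy–Schwarz, members of its unit ball are holomorphic on $\mathbb T_\tau$ and uniformly bounded on each compact subset. Applying (1) and (5) to $\phi F$, with $\tau<\tau_0<\pi/S$, gives $\|F\|_{\mathcal H}\le CF(\theta_e)$.

Write $k_\theta=k(\cdot,\theta)$. The weights (2) minimize

$$\Big\|k_{\theta_e}-\sum_iw_ik_{\theta_i}\Big\|^2_{\mathcal H}+\sum_iw_i^2 .$$

Call the minimum $\Lambda$. Conditional on the $\theta_i$, the first term controls the squared bias and the second controls the variance. Therefore

$$\mathbb E(\hat F-F(\theta_e))^2\le\big(\|F\|_{\mathcal H}^2+\max_{\mathcal B}\operatorname{Var}_\theta X\big)\,\mathbb E\Lambda .\tag{6}$$

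Let $\iota:\mathcal H\to L^2(\mu)$ be restriction, and put $N=n/(1+\max_{\mathcal B}k(\theta,\theta))$. For any $v\in L^2(\mu)$, the trial weights $v(\theta_i)/n$ give

$$\mathbb E\Lambda\le\|k_{\theta_e}-\iota^*v\|^2_{\mathcal H}+\|v\|^2_{L^2(\mu)}/N.$$

Choose $g_*=(I+N\iota^*\iota)^{-1}k_{\theta_e}$ and $v=N\iota g_*$. The right side becomes

$$\|g_*\|^2_{\mathcal H}+N\|g_*\|^2_{L^2(\mu)}=g_*(\theta_e).$$

Thus $g=g_*/\sqrt{g_*(\theta_e)}$ satisfies

$$\mathbb E\Lambda\le g(\theta_e)^2,\qquad\|g\|_{\mathcal H}\le1,\qquad\|g\|_{L^2(\mu)}\le Cn^{-1/2}.$$

**Choice of $\tau$:** The function $\psi(\theta)=C_0\max_j\log|\tanh(S\ell_j(\theta)/4)|$ is negative and plurisubharmonic on $\mathbb T_{\pi/S}$. Choose $C_0>0$ so that $\psi\le-1$ on $\mathcal B$. Fix $0<\kappa<\min(\frac12,\frac\epsilon3)$ small enough that $U=\{\psi<-\kappa\}$ contains $\theta_e$. It also contains $\mathcal B$. The closure of $U$ is compact in $\mathbb T_{\pi/S}$, so it lies in $\mathbb T_\tau$ for every $\tau$ close enough to $\pi/S$. Fix such a $\tau$.

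**Smallness on $\mathcal B$:** The function $g$ is uniformly bounded on a complex neighborhood of a cube containing $\mathcal B$. Truncating its Chebyshev series gives a polynomial of degree $O(\log n)$ that is within $C/n$ of $g$ on the cube. Apply Assumption 2 to this polynomial with a sufficiently small exponent. We obtain a constant $B$, independent of $n$, with

$$|g|\le Bn^{-1/2+\kappa}\ \text{ on }\mathcal B,\qquad|g|\le B\ \text{ on }\overline U.$$

**Propagation to $\theta_e$:** For $n\ge2$, put

$$u_0=\frac{\log(|g|/B)}{(\frac12-\kappa)\log n}.$$

Define $u=\max(u_0-\kappa,\psi)$ on $U$, and $u=\psi$ elsewhere. On $\partial U$ we have $u_0-\kappa\le-\kappa=\psi$, so $u$ is plurisubharmonic. It is admissible in (3), and hence $u_0(\theta_e)\le\kappa-\omega$. It follows that

$$g(\theta_e)^2\le B^2n^{-(1-2\kappa)(\omega-\kappa)}\le B^2n^{-\omega+3\kappa}.$$

Together with (6), this proves the theorem. ∎

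## Appendix C. Hard Instances

Let $\mathcal J$ be a nonempty set of pairs, and write $y_j=e^{S\ell_j(\theta)}$. A *logistic mixture over $\mathcal J$* is a function

$$g(\theta)=\int\prod_{j\in\mathcal J}\frac{y_j}{y_j+x_j}\,d\nu(x),$$

where $\nu$ is a real signed measure on $(0,\infty)^{\mathcal J}$ of total variation at most one.

**Lemma 11** *(i) Let $h$ be holomorphic on the strip $|\operatorname{Im}t|<\pi/S$, continuous on its closure, and bounded by $B$. Then, for real $t$,*

$$\operatorname{sech}^2(St/4)\,h(t)=\int_0^\infty\frac{e^{St}}{e^{St}+x}\rho(x)\,dx,\qquad\int_0^\infty|\rho|\le4B .$$

*(ii) For $\tau>\pi/S$ there is $c>0$ such that $c\operatorname{Re}h$ is a logistic mixture over all $D$ pairs, for every $h$ as in Theorem 4(b).*

*Proof.* (i) The variable $y=e^{St}$ ranges over $\mathbb C\setminus(-\infty,0]$. Put

$$H(y)=\frac{\operatorname{sech}^2(St/4)h(t)}{y}=\frac{4h(t)}{\sqrt y\,(1+\sqrt y)^2}.$$

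Since $\operatorname{Re}\sqrt y\ge0$, we have $|H(y)|\le4B/(\sqrt{|y|}(1+|y|))$. Cauchy's formula on a keyhole contour gives

$$H(y)=\int_0^\infty\frac{\rho(x)}{y+x}dx,\qquad 2\pi i\,\rho(x)=H(-x-i0)-H(-x+i0).$$

Hence $|\rho(x)|\le4B/(\pi\sqrt x(1+x))$, whose integral is $4B$.

(ii) Let $W(\theta)=\prod_j\operatorname{sech}^2(S\ell_j(\theta)/4)$. The function $1/W$ is entire and grows at most exponentially. So (5) applies to $h/W$ with some $\tau_0\in(\pi/S,\tau)$.

By linear programming duality, each $\xi$ has a decomposition

$$\langle\xi,\theta\rangle=\sum_j\zeta_j\ell_j(\theta),\qquad\sum_j|\zeta_j|=\|\xi\|_*.$$

Taking the one of least Euclidean norm makes the choice measurable. Apply (i) to each function $e^{i\zeta_jt}$ and multiply. This represents $W(\theta)e^{i\langle\xi,\theta\rangle}$ by a complex measure of total variation at most $4^De^{\pi\|\xi\|_*/S}$. Integrating against $\widehat{h/W}$ represents $h$ with total variation at most

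$$C\int e^{-(\tau_0-\pi/S)\|\xi\|_*}d\xi<\infty.$$

Take real parts and rescale. ∎

**Lemma 12** *Let $g$ be a logistic mixture over $\mathcal J$, and let $L\ge2|\mathcal J|$. Then $(1+g)/2$ is a locally uniform limit of returns in $\mathcal M(S,L)$, and*

$$\mathrm{Err}_n\ge\frac{|g(\theta_e)|}4\Big(1-\sqrt{n/2}\,\|g\|_{L^2(\mu)}\Big).\tag{7}$$

*Proof.* Discretizing $\nu$ approximates $g$ locally uniformly without increasing total variation. We may therefore assume that $\nu$ has finitely many atoms.

**Construction:** A *type* consists of $x\in(0,\infty)^{\mathcal J}$ and payoffs $(r_0,r_1)\in\{0,1\}^2$. Fix a small $\lambda>0$. The episode has one stage for each $j\in\mathcal J$, in a fixed order. Stage $j$ has walk states $1,\dots,S$ and two waiting states, labeled $0$ and $1$. All of them emit $o_j$. The episode starts in the first stage at walk state $1$.

- In the walk, $a_j$ moves up and $a'_j$ moves down. Other actions leave the state unchanged.
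- At walk state $S$, action $a_j$ leads to waiting state $1$ with probability $\lambda$, and otherwise stays.
- At walk state $1$, action $a_j'$ leads to waiting state $0$ with probability $\lambda x_j$, and otherwise stays.
- A waiting state is left with probability $\lambda^2$ per step, whatever the action. Waiting state $1$ leads to the start of the next walk. Waiting state $0$ leads to the next stage's waiting state $0$.
- Leaving waiting state $b$ of the last stage ends the episode with reward $r_b$. All other rewards are zero.

A finite mixture of types is a POMDP in $\mathcal M(S,2|\mathcal J|)$.

**One stage:** Fix $\theta$. Draw an infinite i.i.d. action sequence $A^j$ from $\pi_\theta(o_j,\cdot)$ and run the walk on it. Let $T_j$ be the exit time and $B_j$ the label of the waiting state reached.

Without exits, the walk gives state $i$ stationary probability proportional to $e^{i\ell_j(\theta)}$. So the long-run frequencies $f_1$ of $(S,a_j)$ and $f_0$ of $(1,a_j')$ satisfy $f_1/f_0=y_j$. By the ergodic theorem, almost every $A^j$ has these frequencies.

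Condition on such a sequence and let $\lambda\to0$. The times of the first successful top and bottom exit trials, multiplied by $\lambda$, converge in law to independent exponentials with rates $f_1$ and $x_jf_0$. Therefore

$$\mathbb E\Big|\Pr(B_j=1\mid A^j)-\frac{y_j}{y_j+x_j}\Big|\to0,\qquad\mathbb E\min(1,\lambda^2T_j)\to0.\tag{8}$$

**The whole episode:** Generate these variables independently for all stages. Let the $\Gamma_j$ be independent geometric waiting times with parameter $\lambda^2$. Stage $j$ lasts $\Gamma_j+T_j$ steps if all earlier labels are $1$, and $\Gamma_j$ steps otherwise. The observed episode is a function of the action sequences, the stage lengths and $\prod_jB_j$.

Shifting $\Gamma_j$ by $t$ changes its law by at most $\min(1,\lambda^2t)$ in total variation. By (8), we may first replace each stage length by $\Gamma_j$, and then each $B_j$ by an independent Bernoulli variable of mean $y_j/(y_j+x_j)$. The total variation cost tends to zero. In the resulting *ideal* episode, the reward is independent of everything else, and the law of everything else does not depend on the type.

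**Mixing the types:** For an atom of mass $m>0$ at $x$, give weight $m/2$ to each of the payoffs $(0,1)$ and $(1,1)$. For an atom of mass $-m$, do the same with $(1,0)$ and $(0,0)$. Split the remaining weight equally between $(0,0)$ and $(1,1)$, with any $x$.

The ideal reward is then Bernoulli with mean $(1+g(\theta))/2$. The true returns converge to this function pointwise. The convergence is locally uniform because, by (1), returns are equicontinuous.

**Testing:** Compare this POMDP with the one built for $\nu=0$ using the same $\lambda$. Their ideal $n$-episode laws have Kullback–Leibler divergence at most $n\|g\|^2_{L^2(\mu)}$. By Pinsker's inequality, their total variation distance is at most $\sqrt{n/2}\,\|g\|_{L^2(\mu)}$. For fixed $n$, dominated convergence over $\mu$ shows that the true laws are within $o(1)$ of the ideal laws.

Le Cam's two-point inequality bounds the worst-case expected error below by $\frac12(1-\mathrm{TV})$ times the gap in returns. That gap tends to $|g(\theta_e)|/2$, which gives (7). ∎

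**Proof of Theorem 4(b).** Combine Lemma 11(ii) with Lemma 12. ∎

**Proof of Proposition 3.** Use one type and one stage with $S=1$, which gives three states.

(a) Choose a pair attaining $\delta=\|\theta_e-\theta_b\|$, and put $x=e^{\ell_j(\theta_b)}$. The payoffs $(0,1)$ and $(1,0)$ have identical ideal laws at $\theta_b$. Their limiting returns at $\theta_e$ differ by $\tanh(\delta/2)$. Apply Le Cam's inequality.

(b) Choose a pair for which the evaluation policy plays $a_j$ but never $a'_j$. The payoffs $(0,1)$ and $(0,0)$ give it returns $1$ and $0$. Their logged episodes can be coupled to differ with probability $y_j/(y_j+x)$. This tends to zero uniformly on $\mathcal B$ as $x\to\infty$ with $\lambda x\le1$. Apply Le Cam's inequality again. ∎

## Appendix D. Proof of Theorem 6

Theorem 5 gives the upper bound. For the lower bound, we turn a nearly extremal $u$ in (3) into a holomorphic function, following Demailly (1992). We use this case of the theorem of Ohsawa and Takegoshi (1987):

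*Let $U\subset\mathbb C^d$ be a bounded pseudoconvex domain, and let $\varphi$ be plurisubharmonic on $U$ with $\varphi(z_0)>-\infty$. There is a holomorphic $h$ with $h(z_0)=e^{\varphi(z_0)}$ and $\int_U|h|^2e^{-2\varphi}\le C_U$, where $C_U$ depends only on $U$.*

**Widening the tube:** Fix $\epsilon\in(0,1)$ and an admissible $u$ with $u(\theta_e)\ge-\omega-\epsilon$. For $0<\alpha<1$, the function

$$v(\theta)=u(\theta_e+\alpha(\theta-\theta_e))$$

is plurisubharmonic and nonpositive on $\mathbb T_{\tau_2}$, where $\tau_2=\pi/(\alpha S)$. It satisfies $v(\theta_e)=u(\theta_e)$.

The set $\{u<-1+\epsilon\}$ is open and contains the compact set $\mathcal B$. So for $\alpha$ close to $1$, we have $v<-1+\epsilon$ on a complex $\rho$-neighborhood of $\mathcal B$, for some $\rho>0$. Fix $\tau_1\in(\pi/S,\tau_2)$. Shrink $\rho$ so that balls of radius $\rho$ centered in $\mathbb T_{\tau_1}$ lie in $\mathbb T_{\tau_2}$.

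**A holomorphic witness:** The tube $\mathbb T_{\tau_2}$ is convex. The coordinatewise map $\theta_l\mapsto1/(\theta_l+2i\tau_2)$ sends it biholomorphically onto a bounded pseudoconvex domain. Apply the theorem there with $\varphi=mv$, for any real $m>0$, and pull back. We obtain $h_m$ with

$$h_m(\theta_e)=e^{mv(\theta_e)},\qquad\int_{\mathbb T_{\tau_2}}|h_m|^2e^{-2mv}\prod_{l=1}^d|\theta_l+2i\tau_2|^{-4}\le C.$$

The sub-mean-value inequality on balls of radius $\rho$ gives

$$|h_m(\theta)|\le C(1+|\theta|)^{2d}\ \text{ on }\mathbb T_{\tau_1},\qquad|h_m|\le Ce^{-m(1-\epsilon)}\ \text{ on }\mathcal B,$$

with $C$ independent of $m$.

**Testing:** By Lemma 11(ii), $g=c\operatorname{Re}(\phi h_m)$ is a logistic mixture, for some $c>0$ independent of $m$. It satisfies

$$\max_{\mathcal B}|g|\le Ce^{-m(1-\epsilon)},\qquad g(\theta_e)\ge c'e^{-m(\omega+\epsilon)}.$$

For large $n$, choose $m$ so that the first bound equals $n^{-1/2}$. Then (7) gives

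$$\mathrm{Err}_n\ge c''\,n^{-(\omega+\epsilon)/(2(1-\epsilon))}.$$

Since $\epsilon$ was arbitrary, the theorem follows. ∎

## Appendix E. Proofs for Section 5

The map $z=\tanh(St/4)$ takes the strip $|\operatorname{Im}t|<\pi/S$ conformally onto the unit disc.

**Proof of Corollary 7.** Continue the integrand of $I$ to the disc minus $[-b,b]$. The differential is purely imaginary along the unit circle and along both sides of the slit. Hence $H=\operatorname{Re}I/I(b)$ is single-valued and harmonic off the slit. It equals $0$ on the circle and $1$ on the slit, and $-H$ is subharmonic in the disc.

Restrict an admissible $u$ to the complex line $\theta_b+t(\theta_e-\theta_b)/\delta$. The maximum principle gives $u\le-H(z)$, so $\omega\ge H(r)$.

Conversely, choose and orient a pair so that $\ell_j(\theta_e-\theta_b)=\delta$. Then

$$u(\theta)=-H\big(\tanh(S\ell_j(\theta-\theta_b)/4)\big)$$

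is admissible, so $\omega\le H(r)$. ∎

**Proof of Theorem 8.** Put $z_k=\tanh(St_k/4)$.

For the lower bound, choose and orient a pair with $\ell_j(v)=1$, and let $t=\ell_j(\theta-\theta_e)$. By Lemma 11(i), after rescaling $x$, the function

$$g=\frac14\operatorname{sech}^2(St/4)\prod_k\frac{z-z_k}{1-z_kz}$$

is a logistic mixture over one pair. It vanishes on $\mathcal B$, and $|g(\theta_e)|=\Pi/4$. Now apply (7).

For the upper bound, write $f(z)=J(\theta_e+tv)$ and $\rho=K/(K+1)$. On $|z|=\rho$,

$$\cos(S\operatorname{Im}t/2)=\frac{1-|z|^2}{|1-z^2|}\ge1-\rho,$$

so (1) gives $|f|\le(K+1)^L$ there. Define

$$B(z)=\prod_{|z_k|<\rho}\frac{\rho(z-z_k)}{\rho^2-z_kz}.$$

It has modulus one on that circle, and $|B(0)|\le\Pi\rho^{-K}\le e\Pi$. The residue theorem applied to $f(z)B(0)/(zB(z))$ yields

$$\Big|f(0)+\sum_{|z_k|<\rho}\frac{B(0)}{z_kB'(z_k)}f(z_k)\Big|\le e(K+1)^L\,\Pi .$$

Each $f(z_k)$ is the return of a logged policy, which can be estimated with expected error $O(n^{-1/2})$. Substituting these estimates proves the bound. ∎

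**Proof of Theorem 9.** Apply (4) to the whole state space. This gives $J=P/Q$, where $P$ and $Q$ are polynomials of degree at most $S$ in the exponentiated logits, with nonnegative coefficients. Normalize so that $Q=1$ at $\theta=0$, where then $P\le1$. Let $\mathcal P$ be the polytope of all polynomial pairs satisfying these conditions.

Let $\Phi(\theta)$ list the monomials of degree at most $2S$ in the exponentiated logits. Choose $(\hat P,\hat Q)\in\mathcal P$ to minimize

$$\Big\|\frac1n\sum_i\big(G_i\hat Q(\theta_i)-\hat P(\theta_i)\big)\Phi(\theta_i)\Big\|_\infty ,$$

and set $\hat J=\hat P/\hat Q$. This is a linear program.

Let $\Delta$ be the largest sup-norm deviation, over $\mathcal P$, of this empirical vector from its expectation. The vector is linear in finitely many bounded coefficients, and $\mathbb E G^2\le1$. Hence $\mathbb E\Delta\le C/\sqrt n$.

The expectation vanishes at the true pair. Therefore $Z=P\hat Q-\hat PQ$ satisfies

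$$\Big\|\int\frac{Z\Phi}{Q}\,d\mu\Big\|_\infty\le2\Delta.$$

Take the inner product with the coefficient vector of $Z$, whose $\ell_1$ norm we denote by $\|Z\|_1$. This gives $\int Z^2/Q\,d\mu\le2\Delta\|Z\|_1$.

We have $Q\le C$ on $\mathcal B$. By the hypothesis on $\mathcal B$ and equivalence of norms in finite dimension, $\int Z^2d\mu\ge c\|Z\|_1^2$. Thus $\|Z\|_1\le C\Delta$. Finally, $Q,\hat Q\ge e^{-S\|\theta\|}$ and $|Z|\le\|Z\|_1e^{2S\|\theta\|}$, so

$$|\hat J-J|=\frac{|Z|}{Q\hat Q}\le C\Delta e^{4S\|\theta\|}.\qquad∎$$

**Proof of Proposition 10.** We show that $J$ is holomorphic and bounded on a tube, with width and bound depending only on $S$. Appendix B then applies, since it does not require $S$ to be an integer. Constants in this proof depend only on $S$.

Condition on the initial state and pad with absorbing states, so that the transition matrix $P$ of $\pi_\theta$ is $S\times S$ with $S\ge3$. For small $\|\eta\|$, the matrix $P'$ of $\pi_{\theta+i\eta}$ has row sums one and satisfies $|P'-P|\le C\|\eta\|P$ entrywise. Put $A=P^{S!}$ and $A'=P'^{\,S!}$. Then also $|A'-A|\le C\|\eta\|A$ entrywise.

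Every eigenvalue $\zeta$ of an $S\times S$ stochastic matrix satisfies $|\operatorname{Im}\zeta|\tan(\pi/S)\le1-\operatorname{Re}\zeta$ (Dmitriev and Dynkin, 1946). Near $1$, this gives

$$|1-\zeta|\le C(1-|\zeta|).$$

Unimodular eigenvalues of $P$ are roots of unity of order at most $S$. So the compact set of all possible eigenvalues of $A$ meets the unit circle only at $1$, and the displayed inequality holds for all of them.

Consequently $|z-1|+|1-\zeta|\le C|z-\zeta|$ for $|z|>1$. With $\lambda=z-1$ and $\chi_A(\lambda)=\det(\lambda I+I-A)$, multiplying over the eigenvalues gives

$$\chi_A(|\lambda|)\le C|\chi_A(\lambda)|.$$

We now use the matrix-forest theorem (Chebotarev and Agaev, 2002), which is a polynomial identity for matrices with row sums one. It writes $\chi_A(\lambda)$ as a sum over rooted spanning forests. Each term is $\lambda^{\#\text{roots}}$ times the product of the entries of $A$ on the forest's edges. Each entry of $\lambda\operatorname{adj}(\lambda I+I-A)$ is a partial sum of the same terms.

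For $\|\eta\|$ below a constant, comparing terms gives

$$|\chi_{A'}(\lambda)-\chi_A(\lambda)|\le C\|\eta\|\chi_A(|\lambda|)\le\tfrac12|\chi_A(\lambda)|.$$

The same comparison bounds each entry of $\lambda\operatorname{adj}(\lambda I+I-A')$ by $C\chi_A(|\lambda|)$. Hence

$$\|(zI-A')^{-1}\|_2\le\frac C{|z-1|}\le\frac C{|z|-1}\qquad(|z|>1).$$

The Kreiss matrix theorem states that this resolvent bound implies $\sup_t\|A'^{\,t}\|_2\le eSC$ (Spijker, 1991). So all powers of $P'$ are bounded by a constant. Since $\sum_tc_t\le1$, we obtain $|J(\theta+i\eta)|\le C$ for every $T$. Averaging over initial states preserves this bound. ∎
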